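# Uniqueness in Law by Noise for Second-Order State-Dependent Convex Sweeping Processes in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the second-order sweeping process in $\mathbb R^d$ whose velocity is confined to a closed, convex, possibly unbounded set depending on time and position. Its solutions need not be unique, even for a Lipschitz set. We prove that an additive Brownian force, however small, restores uniqueness in law. The set is assumed to contain a ball of fixed radius with Lipschitz center, to be continuous in time, and to be locally Hölder in the position with exponent $\alpha\ge 4/5$. A Borel force with linear growth may be added, and if it is continuous almost everywhere, the whole catching-up scheme converges in law. In this class of sets, the exponent $4/5$ is sharp in every dimension $d\ge2$. We also construct a planar set, continuous in time and Lipschitz in the position, for which there is no strong solution.

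**Keywords** Moreau's sweeping process · State-dependent constraint · Regularization by noise · Uniqueness in law · Catching-up algorithm

**Mathematics Subject Classification** 34A60 · 49J53 · 60H10 · 60H50

## 1 Introduction

Moreau's sweeping process [1] describes a point pushed by a moving convex set, and it is a basic model of nonsmooth mechanics [2,3]. Castaing [4] introduced a second-order version, in which the velocity must stay in a set that depends on the position:
$$\ddot u(t)\in -N_{C(t,u(t))}(\dot u(t))-F(t,u(t),\dot u(t)).\tag{1}$$
Existence for (1) is now known in considerable generality (see, e.g., [5–7]). In particular, Adly and Le [6] treated unbounded sets whose truncations are Lipschitz. Uniqueness is a different matter. For first-order state-dependent processes, it has been obtained under smoothness of the constraint [8] or hypomonotonicity of the normal cone [9]. For (1), it is stated in [6, Theorem 3.3] under a one-sided Lipschitz condition on $F$. However, the proof applies monotonicity to the normal cones of two different sets. The argument is correct when $C$ does not depend on the position, but Example 1 below shows that the conclusion fails in general. Thus the usual hypotheses do not determine the motion.

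We ask whether they determine it when a small random force is present. Reflected stochastic equations are well understood for a fixed convex set [10] and for sets depending on time [11–13]. In [12,13], the motion of the set need only be continuous. In these works the set is prescribed, so that two solutions are always compared inside the same set. For unconstrained degenerate diffusions, a Hölder threshold for uniqueness in law was found in [14]. To our knowledge, no such result is available when the loss of uniqueness comes from a state-dependent constraint.

In this paper, we add to (1) a white noise of arbitrary intensity $\sigma>0$. We work in $\mathbb R^d$, with convex sets that contain a ball of fixed radius with Lipschitz center, are continuous in time, and are locally $\alpha$-Hölder in the position. No smoothness or boundedness of the sets is required. In this class we prove three results.

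- If $\alpha\ge4/5$ and $F$ is a Borel force with linear growth, there is a weak solution and its law is unique. If the force is continuous almost everywhere, the catching-up scheme converges in law without extraction of subsequences (Theorem 3.1). Set-valued forces satisfying the existence and uniqueness hypotheses of [6] are covered.
- If $\alpha<4/5$ and $d\ge2$, uniqueness in law can fail, even with $F=0$ (Theorem 3.2).
- Even for $\alpha=1$, $d=2$ and $F=0$, there may be no strong solution (Theorem 3.3).

The positive result uses generalized couplings: one steers an approximation towards a given solution and pays for the control with Girsanov's theorem. This principle comes from ergodic theory [15], and Kulik and Scheutzow [16] used it to prove weak uniqueness for delay equations. Here the control reaches the position only through the velocity, and the reaction of the constraint can cancel it. The new ingredients are a quantitative bound on the time spent away from the boundary and a two-scale feedback that exploits this time. Both negative results come from one construction, in which a sweeping process simulates a prescribed scalar recursion. The recursion used for Theorem 3.3 is modeled on Tsirelson's example [17].

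Section 2 fixes the notation and recalls two elementary lemmas. The three theorems are stated and proved in Sect. 3, and Sect. 4 contains conclusions and open questions.

## 2 Notation and Preliminaries

We write $\langle\cdot,\cdot\rangle$, $|\cdot|$ and $\mathbb B$ for the scalar product, the norm and the closed unit ball of $\mathbb R^d$. For a closed convex set $D$, we denote by $d(y,D)$, $\operatorname{proj}(D;y)$ and $N_D(y)$ the distance, the projection and the normal cone. The excess is $e(A;D):=\sup_{y\in A}d(y,D)$, with $e(\emptyset;D)=0$. The notation $a_j\asymp b_j$ means that $a_j/b_j$ lies between two positive constants.

Fix $T>0$ and $\sigma>0$. Let $\mathcal C:=C([0,T];\mathbb R^d)$, with the norm $\|\cdot\|_\infty$, and let $\mathcal C_0:=\{g\in\mathcal C:g(0)=0\}$. If $k\in\mathcal C$ has bounded variation, $|dk|$ is its variation measure and $\operatorname{var}(k;I):=|dk|(I)$. Every Brownian motion $W$ below has covariance $\sigma^2t\,\mathrm{Id}$.

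**Lemma 2.1** *Let $D$ be closed and convex, $v\in D$, $n\in N_D(v)$ and $y\in\mathbb R^d$.*

(i) *$\langle v-y,n\rangle\ge-d(y,D)|n|$.*

(ii) *If $y+\rho\mathbb B\subset D$, then $\langle v-y,n\rangle\ge\rho|n|$.*

(iii) *If $y+\rho\mathbb B\subset D+\delta\mathbb B$ with $0\le\delta\le\rho$, then $y+(\rho-\delta)\mathbb B\subset D$.*

*Proof* For (i) and (ii), test the normal cone with $\operatorname{proj}(D;y)$ and with $y+\rho n/|n|$. For (iii), compare support functions. □

The next lemma is the standard estimate behind generalized couplings (see [16]).

**Lemma 2.2** *Let $\psi$ be progressively measurable, with $\int_0^T|\psi|^2dt<\infty$ almost surely. For every $\varepsilon>0$, the total variation distance between the laws of $W+\int_0^\cdot\psi\,dt$ and $W$ is at most*
$$\mathbb P\Big(\int_0^T|\psi|^2dt>\varepsilon\Big)+\frac{\sqrt\varepsilon}{2\sigma}.$$

*Proof* Switch $\psi$ off when $\int_0^t|\psi|^2$ reaches $\varepsilon$. The resulting process is a Brownian motion under a Girsanov measure, with respect to which $\mathbb P$ has relative entropy at most $\varepsilon/(2\sigma^2)$. Apply Pinsker's inequality. □

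## 3 Main Results

We consider the problem
$$(\mathcal S)\quad\begin{cases}du=v\,dt,\qquad dv\in-N_{C(t,u)}(v)-F(t,u,v)\,dt+dW,\\ u(0)=u_0,\quad v(0)=v_0\in C(0,u_0).\end{cases}$$
Initial data are always required to satisfy $v_0\in C(0,u_0)$.

Given $g\in\mathcal C_0$, we call $(u,v)\in\mathcal C^2$ a *trajectory with input $g$* if $\dot u=v$, if $v(t)\in C(t,u(t))$ for all $t$, and if the *reaction* $k:=v(0)+g-v$ has bounded variation and satisfies
$$\frac{dk}{|dk|}(t)\in N_{C(t,u(t))}(v(t))\qquad|dk|\text{-a.e.}\tag{2}$$

A *weak solution* of $(\mathcal S)$ consists of a filtered probability space, an $(\mathcal F_t)$-Brownian motion $W$, an adapted pair $(u,v)$ starting from $(u_0,v_0)$, and a progressively measurable process $\xi$. We require that, almost surely, $\xi(t)\in F(t,u(t),v(t))$ for a.e. $t$ and $(u,v)$ is a trajectory with input $W-\int_0^\cdot\xi\,dt$. The *law* of the solution is that of $(W,u,v)$ in $\mathcal C^3$. The solution is *strong* if $(u,v)$ is adapted to the completed filtration of $W$.

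**Assumption 1** The sets $C(t,x)\subset\mathbb R^d$, for $(t,x)\in[0,T]\times\mathbb R^d$, are closed and convex, and the following hold.

(i) There are $r>0$ and a Lipschitz map $c$ such that $c(t,x)+r\mathbb B\subset C(t,x)$ for all $(t,x)$.

(ii) There is $\alpha\in\,]0,1]$ such that, for every $R>0$, some constant $L_R$ and some modulus of continuity $\omega_R$ satisfy
$$e\big(C(t,x)\cap R\mathbb B;\,C(s,x')\big)\le\omega_R(|t-s|)+L_R|x-x'|^\alpha\tag{3}$$
for all $s,t\in[0,T]$ and $x,x'\in R\mathbb B$.

**Assumption 2** The mapping $F:\operatorname{gph}(C)\rightrightarrows\mathbb R^d$ is bounded on bounded sets. It has a Borel selection $f$ with $|f(t,x,y)|\le L_F(1+|x|+|y|)$, and $F=\{f\}$ outside a Lebesgue null set.

*Remark 1* (i) Locally, Assumption 1(i) only says that the sets have nonempty interior. Its global form prevents blow-up. The truncation in (3) is used, as in [6], to admit sets such as rotating half-spaces.

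(ii) Suppose, as in [6], that $F$ is upper semicontinuous with nonempty compact convex values, and that its element of minimal norm $f$ has linear growth. The one-sided Lipschitz condition of [6, Theorem 3.3] makes $F(t,x,\cdot)$ monotone up to a multiple of the identity, hence single-valued almost everywhere [18, Chap. 12]. Thus Assumption 2 holds. Moreover, $f$ is continuous wherever $F$ is single-valued.

Without noise, these assumptions do not give uniqueness. Here and below, we write $y=(\hat y,\bar y)$ for $y\in\mathbb R^2$.

*Example 1* Let $d=2$, $T=1$, $F=0$ and
$$C(t,x):=\{y:\ |\bar y|\le1,\ \ \hat y\ge t,\ \ \hat y\ge t+3\bar x-t\bar y\}.$$
This mapping is Lipschitz in $(t,x)$ for the Hausdorff distance, and $C(t,x)$ contains the unit ball centered at $(4+3|\bar x|,0)$. For $0\le\lambda\le1/6$, let $u(t):=(t^2/2,\lambda t^3)$. The last two constraints are active along $(u,\dot u)$, and
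$$-\ddot u(t)=(1-6\lambda)(-1,0)+6\lambda(-1,-t)\in N_{C(t,u(t))}(\dot u(t)).$$
Hence (1) has a continuum of solutions with $u(0)=\dot u(0)=0$.

We use the discretization of [6]. Let $h:=T/n$ and $t_i:=ih$. Given initial data, $g\in\mathcal C_0$ and vectors $f_i$, set
$$u_{i+1}:=u_i+hv_i,\qquad v_{i+1}:=\operatorname{proj}\big(C(t_{i+1},u_{i+1});\,v_i+g(t_{i+1})-g(t_i)-hf_i\big).\tag{4}$$
Let $u^n$, $v^n$ and $\Xi^n$ be the piecewise affine interpolations of $u_i$, $v_i$ and $h\sum_{l<i}f_l$. The *catching-up scheme* for $(\mathcal S)$ is (4) with $g=W$ and $f_i=f(t_i,u_i,v_i)$.

**Theorem 3.1** *(Well-posedness in law) Let Assumptions 1 and 2 hold with $\alpha\ge4/5$, and let $\sigma>0$.*

1. *For all initial data, $(\mathcal S)$ has a weak solution, and all weak solutions have the same law.*
2. *Suppose that $f$ is continuous at almost every point of $\operatorname{gph}(C)$. Then the catching-up scheme $(W,u^n,v^n)$, started from any initial data converging to $(u_0,v_0)$, converges in law to this solution. The law of the solution is weakly continuous in the initial data.*

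The proof requires four lemmas. The first two hold for every $\alpha>0$ and adapt the classical interior-ball estimates [2,10].

**Lemma 3.1** *Let Assumption 1 hold, let $\mathcal K\subset\mathcal C_0$ be compact, and let $L>0$. Consider inputs $g\in\mathcal K$ and initial data with $|u_0|+|v_0|\le L$.*

(i) *The triples $(u^n,v^n,\Xi^n)$ produced by (4) with $|f_i|\le L(1+|u_i|+|v_i|)$ form a relatively compact subset of $\mathcal C^3$.*

(ii) *Suppose that, along a sequence $n\to\infty$, the inputs converge to $g$ and such triples converge to $(u,v,\Xi)$. Then $(u,v)$ is a trajectory with input $g-\Xi$, and $\Xi$ is Lipschitz with $|\dot\Xi|\le L(1+|u|+|v|)$.*

(iii) *The trajectories on intervals $[0,T']\subset[0,T]$ with input $g-\int_0^\cdot\xi\,dt$, where $|\xi|\le L(1+|u|+|v|)$, are uniformly bounded.*

*Proof* Put $k_0:=0$ and
$$\Delta k_i=k_{i+1}-k_i:=v_i+g(t_{i+1})-g(t_i)-hf_i-v_{i+1}\in N_{C(t_{i+1},u_{i+1})}(v_{i+1}).$$
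Choose $\tau>0$ such that every $g\in\mathcal K$ oscillates by at most $r/2$ on intervals of length $2\tau$. For each fixed $n$, the triples form a bounded subset of a finite-dimensional space, so we may assume $h\le\tau$. Split the grid into at most $T/\tau+1$ pieces of length at most $2\tau$. On a piece starting at $t_a$, let
$$y_i:=v_i-c(t_i,u_i)-\big(g(t_i)-g(t_a)\big).$$
Lemma 2.1(ii) gives $\langle y_{i+1},\Delta k_i\rangle\ge\frac r2|\Delta k_i|$. Since $c$ is Lipschitz, there is a constant $K$ such that
$$|y_{i+1}|^2+r|\Delta k_i|\le|y_{i+1}+\Delta k_i|^2\le\big(|y_i|+Kh(1+|u_i|+|y_i|)\big)^2\tag{5}$$
and $|u_{i+1}|\le|u_i|+Kh(1+|u_i|+|y_i|)$. The discrete Gronwall inequality, applied piece by piece, bounds $u_i$ and $v_i$ uniformly. Summing (5) then bounds $\sum_i|\Delta k_i|$.

For a trajectory as in (iii), the analogous function $y$ has bounded variation and satisfies $d|y|^2\le2K|y|(1+|u|+|y|)\,dt$. Gronwall's inequality proves (iii).

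Next, let $\tilde g:=g-\Xi^n$. For any indices $a\le i$, Lemma 2.1(i) gives
$$\begin{aligned}|k_{i+1}-k_a|^2-|k_i-k_a|^2&\le2\langle k_{i+1}-k_a,\Delta k_i\rangle\\&\le2\big(|\tilde g(t_{i+1})-\tilde g(t_a)|+d(v_a,C(t_{i+1},u_{i+1}))\big)|\Delta k_i|.\end{aligned}$$
By (3) and the bounds already obtained, $|k_b-k_a|\le\omega(t_b-t_a)$ for a single modulus $\omega$. The Arzelà–Ascoli theorem gives (i).

In (ii), the bound on $\dot\Xi$ and the identity $\dot u=v$ are immediate, and $v(t)\in C(t,u(t))$ follows from (3). For $q\in\mathbb Q^d$, the function $y_q(t):=\operatorname{proj}(C(t,u(t));q)$ is continuous by (3). Lemma 2.1(i) yields
$$\sum_{s\le t_i<t}\langle v_{i+1}-y_q(t_{i+1}),\Delta k_i\rangle\ge-o(1).$$
The interpolations of $k_i$ converge uniformly to $k=v(0)+g-\Xi-v$, with uniformly bounded variations. Hence $\int_s^t\langle v-y_q,dk\rangle\ge0$ for all $s<t$. The points $y_q(t)$ are dense in $C(t,u(t))$, so (2) follows. □

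**Lemma 3.2** *Let Assumptions 1 and 2 hold. Start the catching-up scheme from initial data converging to $(u_0,v_0)$. Then the laws of $(W,u^n,v^n,\Xi^n)$ are tight. Under every cluster point, $W$ is a Brownian motion for the filtration of $(W,u,v,\Xi)$, and the conclusion of Lemma 3.1(ii) holds almost surely with $g=W$. In particular, if $F=0$, every cluster point is a weak solution.*

*Proof* Tightness follows from Lemma 3.1(i) and the tightness of the Wiener measure. The increments of $W$ after time $t+h$ are independent of $(W,u^n,v^n,\Xi^n)$ restricted to $[0,t]$. In the limit, this gives the Brownian property. The rest follows from Skorokhod's representation theorem and Lemma 3.1(ii). □

For an integer $m\ge1$, divide $[0,T]$ into $m$ *blocks* of length $T/m$, and each block into $m$ *cells* of length $T/m^2$. Given a trajectory, call a cell *free* if
$$v(t)+m^{-1}\mathbb B\subset C(t,u(t))\quad\text{for all $t$ in the second half of the cell.}$$
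Call the trajectory *regular* if there is $p>0$ such that, for all large $m$, every block contains at least $pm$ free cells.

**Lemma 3.3** *Let Assumption 1 hold with $\alpha\ge4/5$, and let $F=0$. Then every weak solution is almost surely regular.*

*Proof* Fix $R>0$. Consider a cell $J=[a,a+\tau]$, where $\tau=T/m^2$, and suppose that $|u(a)|+|v(a)|\le R$. Put
$$c_a:=c(a,u(a)),\qquad D(t):=C\big(t,u(a)+(t-a)v(a)\big),\qquad\theta:=\frac{14}{rm}.$$
For $m$ large, depending on $R$ but not on the cell or the sample point, we have $\theta\le1$ and $c_a+\frac r2\mathbb B\subset D(t)$ on $J$. Define an $\mathcal F_a$-measurable path $\gamma$ on $J$ as follows.

- Case A: if $d(v(a),D(t))>3/m$ for some $t\in J$, let $\gamma:=0$.
- Case B: otherwise, let $\gamma(t):=\theta\,(c_a-v(a))\min\{1,2(t-a)/\tau\}$.

Let $G$ be the event $\{\sup_{t\in J}|W(t)-W(a)-\gamma(t)|\le1/m\}$. The rescaled paths $s\mapsto m\gamma(a+s/m^2)$ lie in a compact subset of $\mathcal C_0$ that is independent of $m$ and $a$. By Brownian scaling and the full support of the Wiener measure, $\mathbb P(G\mid\mathcal F_a)\ge4p$ for some $p=p(R)>0$.

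We claim that $J$ is free if $G$ occurs and $\operatorname{var}(k;J)<1/m$. In that event,
$$|v(t)-v(a)-\gamma(t)|\le2/m\quad\text{on }J,$$
and so $|u(t)-u(a)-(t-a)v(a)|=O(m^{-3})$. Since $3\alpha>1$, it follows from (3) that, for large $m$, every point of $(R+1+14|c_a-v(a)|/r)\mathbb B$ in one of the sets $D(t)$, $C(t,u(t))$ is within $1/m$ of the other.

In Case A, this gives $d(v(a),D(t))\le3/m$ on all of $J$, which is a contradiction. In Case B, convexity shows that $D(t)$ contains the ball of radius $\theta r/2=7/m$ centered at
$$(1-\theta)\operatorname{proj}(D(t);v(a))+\theta c_a.$$
On the second half of $J$, this center is within $5/m$ of $v(t)$. Hence $v(t)+\frac2m\mathbb B\subset D(t)$, and Lemma 2.1(iii) proves the claim.

Call a cell *successful* if it is free, or if $\operatorname{var}(k;J)\ge1/m$, or if $|u(a)|+|v(a)|>R$. Given the past, each cell is successful with probability at least $4p$. By the Azuma–Hoeffding inequality, the probability that some block has fewer than $2pm$ successful cells is at most $m\exp(-2p^2m)$. By the Borel–Cantelli lemma, this almost surely happens for only finitely many $m$.

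A block $I$ has at most $m\operatorname{var}(k;I)$ cells with $\operatorname{var}(k;J)\ge1/m$. Since $k$ is continuous and has bounded variation, this number is at most $pm$ for all blocks when $m$ is large. Thus the trajectory is almost surely regular on $\{\|u\|_\infty+\|v\|_\infty\le R\}$. Let $R\to\infty$. □

The following deterministic estimate is the core of the proof.

**Lemma 3.4** *Let Assumption 1 hold with $\alpha\ge4/5$, and let $(u,v)$ be a regular trajectory with input $g$. There are numbers $\varepsilon_m\to0$ with the following property for all large $m$. If $(u',v')$ is a trajectory with the same initial data and with input $g+\int_0^\cdot\psi\,dt$, where*
$$\psi=-m^2(v'-v)-m^3(u'-u),\tag{6}$$
*then*
$$\|u'-u\|_\infty+\|v'-v\|_\infty+\int_0^T|\psi|^2dt\le\varepsilon_m.$$

*Proof* Let $k$ and $k'$ be the two reactions, and put
$$z:=u'-u,\qquad w:=v'-v,\qquad E:=m^2|w|^2+m^5|z|^2.$$
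Let $T^*\le T$ be the largest time such that $E\le1/4$ on $[0,T^*]$ and $\int_0^{T^*}|\psi|^2dt\le1$. On $[0,T^*]$,
$$|w|\le\frac1{2m},\qquad|z|\le m^{-5/2}.\tag{7}$$
We may therefore use (3) with $R:=\|u\|_\infty+\|v\|_\infty+1$ and $L:=L_R$. Below, the constants $K$ and the meaning of "large $m$" do not depend on $(u',v')$, and $K$ does not depend on $m$.

Let $I_1,\dots,I_\nu$ be the nondegenerate intersections of the blocks with $[0,T^*]$. All but possibly the last are whole blocks. Let $E_j$ be the value of $E$ at the right end of $I_j$, with $E_0:=0$. Define
$$M_j:=\max_{I_j}E,\qquad\mathcal D_j:=m^4\int_{I_j}|w|^2dt,\qquad\Lambda_j:=\operatorname{var}(k;I_j)+\operatorname{var}(k';I_j).$$

*Step 1: the reactions.* By (7), the function $y:=v'-c(\cdot,u')$ is bounded by $K$. For large $m$, it oscillates by at most $r/2$ on each $I_j=[a,b]$. By Lemma 2.1(ii),
$$r\operatorname{var}(k';I_j)\le\int_{I_j}\langle y,dk'\rangle\le K|k'(b)-k'(a)|+\frac r2\operatorname{var}(k';I_j).$$
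Since $k'=k-w+\int_0^\cdot\psi\,dt$, we obtain
$$\Lambda_j\le K\Big(\operatorname{var}(k;I_j)+\frac1m+\int_{I_j}|\psi|\,dt\Big).$$
We have $\int_0^{T^*}|\psi|\,dt\le\sqrt T$ and $\int_{I_j}|\psi|\,dt\le\sqrt{T/m}$. Thus $\sum_j\Lambda_j\le K$, and $\max_j\Lambda_j\to0$ uniformly in $(u',v')$. Consequently, there are numbers $\delta_m$, independent of $(u',v')$, such that
$$\sum_j\Lambda_j^{5/3}\le\delta_m\to0.\tag{8}$$

*Step 2: the energy inequality.* The function $w$ is continuous and has bounded variation. By (6),
$$dE=-2m^4|w|^2dt-2m^2\langle w,dk'-dk\rangle.$$
Lemma 2.1(i) and (3) give $\langle w,dk'-dk\rangle\ge-L|z|^\alpha(|dk|+|dk'|)$. Since $|z|\le1$ and $\alpha\ge4/5$,
$$m^2|z|^\alpha\le(m^5|z|^2)^{2/5}\le E^{2/5}.$$
Hence
$$dE\le-2m^4|w|^2dt+2LE^{2/5}\big(|dk|+|dk'|\big).$$
With $S_j:=2LM_j^{2/5}\Lambda_j$, integration over subintervals of $I_j$ gives
$$M_j\le E_{j-1}+S_j,\qquad E_j+2\mathcal D_j\le E_{j-1}+S_j,\qquad E_j\le\min_{I_j}E+S_j.\tag{9}$$

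*Step 3: decay on free cells.* Let $j<\nu$, and let $J$ be the second half of a free cell in $I_j$. By (3), (7) and Lemma 2.1(iii),
$$v(t)+(m^{-1}-Lm^{-2})\mathbb B\subset C(t,u'(t))\quad\text{on }J.$$
For $m>2L$, both velocities are therefore interior to their sets, and $k$ and $k'$ are constant on $J$. In the time variable $s=m^2(t-\min J)\in[0,T/2]$, the functions $w$ and $\zeta:=mz$ solve
$$\frac{dw}{ds}=-w-\zeta,\qquad\frac{d\zeta}{ds}=\lambda w,$$
with $\lambda=1/m$. For every $\lambda\in[0,1]$, a solution with $w\equiv0$ has $\zeta\equiv0$. By compactness and homogeneity, there is $\beta>0$, independent of $\lambda\in[0,1]$, such that all solutions satisfy
$$\int_0^{T/2}|w|^2ds\ge\beta\big(|w|^2+|\zeta|^2\big)\big|_{s=0}.$$
In the original variables,
$$m^4\int_J|w|^2dt\ge\beta\big(m^2|w|^2+m^4|z|^2\big)\big|_{t=\min J}\ge\frac\beta m\min_{I_j}E.$$
There are at least $pm$ free cells in $I_j$, so $\mathcal D_j\ge\beta p\min_{I_j}E$. The last two inequalities in (9) now yield
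$$E_j\le(1+2\beta p)^{-1}E_{j-1}+S_j\qquad(j<\nu).\tag{10}$$

*Step 4: conclusion.* Summing (10) gives $\sum_{j<\nu}E_j\le K\sum_jS_j$. By (9) and Hölder's inequality,
$$\sum_j(M_j+\mathcal D_j)\le K\sum_jS_j\le K\Big(\sum_jM_j\Big)^{2/5}\Big(\sum_j\Lambda_j^{5/3}\Big)^{3/5}.$$
By (8), it follows that $\sum_j(M_j+\mathcal D_j)\le K\delta_m$. Finally, $|\psi|^2\le2m^4|w|^2+2mE$, so
$$\max_{[0,T^*]}E+\int_0^{T^*}|\psi|^2dt\le\sum_j\big((1+2T)M_j+2\mathcal D_j\big)\le K\delta_m.$$
For large $m$, neither bound defining $T^*$ is attained. Hence $T^*=T$, and the lemma follows. □

*Proof of Theorem 3.1* *Step 1: the case $F=0$.* Existence is given by Lemma 3.2. Let $(W,u,v)$ be any weak solution. Fix initial data for the scheme that converge to $(u_0,v_0)$. Let $\Sigma_n(g)$ be the pair $(u^n,v^n)$ produced by (4) with $f_i=0$. This is a continuous function of $g$.

On the probability space of the given solution, run (4) with $g=W$ and $f_i=-\psi_i$, where
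$$\psi_i:=-m^2\big(v_i-v(t_i)\big)-m^3\big(u_i-u(t_i)\big).$$
Let $\psi^{m,n}$ be the adapted step process equal to $\psi_i$ on $[t_i,t_{i+1}[$. The output of this run is $\Sigma_n(W^{m,n})$, where $W^{m,n}:=W+\int_0^\cdot\psi^{m,n}dt$. Put
$$Y_{m,n}:=\|\Sigma_n(W^{m,n})-(u,v)\|_\infty+\int_0^T|\psi^{m,n}|^2dt.$$

Fix a sample point at which $(u,v)$ is regular, and fix $m$. Lemma 3.1 applies with $\mathcal K=\{W\}$ and a constant $L$ depending on $m$ and on the sample point. Thus every subsequence of the outputs has a further subsequence converging to a trajectory $(u',v')$ as in Lemma 3.4. Along it, $\psi^{m,n}$ converges uniformly to the function (6). By Lemmas 3.3 and 3.4,
$$\lim_{m\to\infty}\limsup_{n\to\infty}Y_{m,n}=0\quad\text{almost surely.}$$
By Fatou's lemma, $\lim_m\limsup_n\mathbb P(Y_{m,n}>\varepsilon)=0$ for every $\varepsilon>0$.

Let $\Psi$ be bounded and Lipschitz on $\mathcal C^3$, and set $A_{m,n}:=\mathbb E\,\Psi(W^{m,n},\Sigma_n(W^{m,n}))$. Since $\|W^{m,n}-W\|_\infty^2\le TY_{m,n}$,
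$$\lim_m\limsup_n|A_{m,n}-\mathbb E\,\Psi(W,u,v)|=0.$$
On the other hand, Lemma 2.2 gives
$$\lim_m\limsup_n|A_{m,n}-\mathbb E\,\Psi(W,\Sigma_n(W))|=0.$$
Therefore $(W,\Sigma_n(W))$ converges in law to $(W,u,v)$. The law of $(W,\Sigma_n(W))$ does not depend on the chosen solution, so uniqueness in law follows.

*Step 2: null sets are not seen.* Still with $F=0$, let $\mathcal N\subset[0,T]\times\mathbb R^{2d}$ be a Borel null set. We claim that
$$\text{almost surely,}\quad(t,u(t),v(t))\notin\mathcal N\ \text{ for a.e. }t.\tag{11}$$
The set $O:=\{t:v(t)\in\operatorname{int}C(t,u(t))\}$ is open in $[0,T]$, by (3) and Lemma 2.1(iii). By regularity, it fills a proportion at least $p/2$ of every block for all large $m$. Its complement therefore has no density point and is null.

If $t\in O$ and $t>0$, then $k$ is constant on $[a,t]$ for some rational $a<t$. In that case $(u(t),v(t))$ equals
$$\Big(u(a)+(t-a)v(a)+\int_a^t(W(s)-W(a))\,ds,\ \ v(a)+W(t)-W(a)\Big).$$
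For fixed $a<t$, this vector is a nondegenerate Gaussian conditionally on $\mathcal F_a$. Almost every time section of $\mathcal N$ is null, so Fubini's theorem gives (11).

*Step 3: the force.* Let $(u,v)$ be an adapted trajectory with input $\widetilde W:=W-\int_0^\cdot\xi\,dt$. Suppose that $\xi$ is progressively measurable and, for every $R$, bounded up to the time $\tau_R:=T\wedge\inf\{t:|u(t)|+|v(t)|\ge R\}$. Set
$$Z_t:=\exp\Big(\frac1{\sigma^2}\int_0^t\langle\xi,dW\rangle-\frac1{2\sigma^2}\int_0^t|\xi|^2ds\Big).$$
Under $\mathbb Q_R:=Z_{\tau_R}\mathbb P$, the input agrees with a Brownian motion up to $\tau_R$. Lemma 3.1(iii) and the tightness of the Wiener measure give $\mathbb Q_R(\tau_R=T)\to1$. Since $\mathbb EZ_T\ge\mathbb Q_R(\tau_R=T)$, we get $\mathbb EZ_T=1$. Under the equivalent probability $\mathbb Q:=Z_T\mathbb P$, the triple $(\widetilde W,u,v)$ is thus a weak solution with zero force. In particular, (11) holds for $(u,v)$.

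Apply this to a weak solution of $(\mathcal S)$. By (11) and Assumption 2, $\xi=f(\cdot,u,v)$ almost everywhere. Hence $W=\widetilde W+\int_0^\cdot f(t,u,v)\,dt$ and
$$\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(-\frac1{\sigma^2}\int_0^T\langle f(t,u,v),d\widetilde W\rangle-\frac1{2\sigma^2}\int_0^T|f(t,u,v)|^2dt\Big).$$
The $\mathbb Q$-law of $(\widetilde W,u,v)$ is unique by Step 1. These two formulas show that it determines the $\mathbb P$-law of $(W,u,v)$.

For existence, start from a solution $(\widetilde W,u,v)$ with zero force, and use the last exponential as a density. It has expectation one by the same stopping argument, because Lemma 3.1(iii) allows a force with linear growth. Under the new probability, $\widetilde W+\int_0^\cdot f(t,u,v)\,dt$ is a Brownian motion, and we obtain a weak solution of $(\mathcal S)$. This proves assertion 1.

*Step 4: the scheme.* Take a cluster point in Lemma 3.2, realized as an almost sure limit. Step 3 applies with $\xi=\dot\Xi$. By (11), $f$ is continuous at $(t,u(t),v(t))$ for a.e. $t$. Dominated convergence gives $\Xi=\int_0^\cdot f(t,u,v)\,dt$. Every cluster point is thus a weak solution, and the whole sequence converges.

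Finally, given a convergent sequence of initial data, choose increasing integers $n_l$ such that, for the $l$-th datum, the law of the scheme with $n_l$ steps is within $1/l$ of the law of the solution in the Prokhorov metric. The convergence just proved gives the continuity in assertion 2. □

We now show that the exponent cannot be lowered.

**Theorem 3.2** *(Sharpness) Let $d\ge2$, $\sigma>0$ and $0<\alpha<4/5$. There is a mapping $C$ satisfying Assumption 1 with exponent $\alpha$ such that $(\mathcal S)$, with $F=0$ and $u_0=v_0=0$, has two weak solutions whose positions $u$ have different laws.*

The construction uses a planar set that makes a sequence of short strokes. Each stroke resets the transverse velocity to a value prescribed by the position. For $\kappa\in\,]0,1/4]$, put
$$s_j:=j^{-1-4\kappa},\qquad\tau_j:=s_{j-1}-s_j\asymp j^{-2-4\kappa},\qquad b_j:=j^{-1-\kappa},$$
$$G_j(g):=\int_{s_j}^{s_{j-1}}\big(\bar g(t)-\bar g(s_j)\big)\,dt.$$
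The variables $G_j(W)$ are independent centered Gaussians with variances $\sigma^2\tau_j^3/3$.

**Lemma 3.5** *Let $d=2$ and $\alpha\in\,]0,1]$. For all large $j$, let $0<a_j\le b_j$, $\varepsilon_j>0$ and $\theta_j:\mathbb R\to[-1,1]$ be given, with*
$$\frac{a_j^2}{b_j}\,|\theta_j(x)-\theta_j(x')|\le L|x-x'|^\alpha\tag{12}$$
*for a constant $L$. For every sufficiently large $j_0$, there are a mapping $C$ satisfying Assumption 1 with exponent $\alpha$ and a Borel set $\Gamma\subset\mathcal C_0$ with $\mathbb P(W\in\Gamma)\ge9/10$ such that the following holds. We have $0\in C(0,x)$ for all $x$, and every trajectory with input $g\in\Gamma$ and $v(0)=0$ satisfies*
$$\big|\bar u(s_{j-1})-\bar u(s_j)-\tau_ja_j\theta_j(\bar u(s_j))-G_j(g)\big|\le\varepsilon_j\qquad(j>j_0).\tag{13}$$
*If the $\theta_j$ are odd, the graph of $C$ is invariant under the simultaneous change of sign of $\bar x$ and $\bar y$.*

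*Proof* *Step 1: the set.* Let $\mu_j:=32\sum_{i\ge j}b_i$. Take $j_0$ so large that $\mu_{j_0}\le1/2$ and $s_{j_0}\le T$. For $x,y\in\mathbb R$, let
$$\varphi_j(x,y):=\max\Big\{\frac{a_j}{b_j}\,|y-a_j\theta_j(x)|,\ |y|-2a_j\Big\}.$$
This function is convex in $y$ and satisfies $|y|-2a_j\le\varphi_j\le|y|+a_j$. By (12), it is $\alpha$-Hölder in $x$ with constant $L$.

Choose $\eta_j\in\,]0,\tau_j/4]$ so small that
$$\lambda_j:=\eta_j^{1/4}+\sqrt{30\big(\eta_j^{1/4}+L(18\eta_j)^\alpha\big)}$$
satisfies $\lambda_j\le b_j$ and $2\lambda_j\tau_j+22\eta_j\le\varepsilon_j$. For $j>j_0$, set
$$\Phi(s_j,\cdot)=\Phi(s_j+2\eta_j,\cdot):=\mu_j-40b_j+\varphi_j,\qquad\Phi(s_j+\eta_j,\cdot):=\mu_j+\varphi_j.$$
For $t\ge s_{j_0}$, set $\Phi(t,\cdot):=\mu_{j_0}-40b_{j_0}+\varphi_{j_0}$. Interpolate affinely in $t$ between consecutive nodes, and let $\Phi(0,x,y):=|y|$. Define
$$C(t,x):=\{y\in\mathbb R^2:\ \hat y\ge\Phi(t,\bar x,\bar y)\}.$$
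The function $\Phi$ is convex in its last variable. Uniformly in the other variables, it is continuous in $t$ and $\alpha$-Hölder in its second variable. Moreover, $\Phi(t,x,y)\le|y|+1$, so $c+2\mathbb B\subset C(t,x)$ with $c:=(4,0)$. This proves Assumption 1. The symmetry statement is clear.

Let $\Gamma$ consist of the inputs that, for all $j>j_0$, oscillate by at most $b_j$ on $[s_j,s_{j-1}]$ and by at most $\eta_j^{1/4}$ on $[s_j,s_j+2\eta_j]$. We have $b_j/\sqrt{\tau_j}\asymp j^\kappa$ and $\eta_j^{-1/4}\ge\tau_j^{-1/4}$. Gaussian tail bounds therefore give $\mathbb P(W\in\Gamma)\ge9/10$ for large $j_0$.

Consider a trajectory with input $g\in\Gamma$ and $v(0)=0$. On $[0,s_{j_0}]$ we have $|g|\le1$, so Lemma 2.1(ii) gives $d|v-c-g|^2\le-2|dk|$. On this interval, it follows that
$$|v-c|\le5,\qquad|v|\le9,\qquad\operatorname{var}(k;[0,s_{j_0}])\le8.\tag{14}$$
Put $q_j:=(\mu_{j+1},0)$ and $\rho_j:=|v(s_j)-q_j|$.

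*Step 2: a stroke.* Fix $j>j_0$, and write $a=a_j$, $b=b_j$ and $\theta=\theta_j(\bar u(s_j))$. On $[s_j,s_j+2\eta_j]$, the set $D(t):=C(t,u(s_j))$ is a Lipschitz translation of a fixed convex set. Its vertex is $o(t)=(\mu(t),a\theta)$, where $\mu$ rises from $\mu_j-40b$ to $\mu_j$ and then returns. Let $y$ be the unique Lipschitz solution [1] of
$$\dot y\in-N_{D(t)}(y),\qquad y(s_j)=v(s_j),$$
and put $X:=y-o$.

As long as $\mu\le\mu_{j+1}-a$ during the rise, we have $q_j\in D(t)$, and so $|y-q_j|\le\rho_j$. Hence $|X|\le\rho_j+2a$ when $\mu=\mu_{j+1}-a$. At that moment, a rise of more than $32b$ remains. Since $o(t)\in D(t)$, during the rise we have
$$\frac12\frac{d}{d\mu}|X|^2\le-\hat X.$$
The constraint gives $\hat X\ge\frac ab|\bar X|$ and $\hat X\ge|\bar X|-3a$. Thus $\hat X\ge\frac a{2b}|X|$ always, and $\hat X\ge|X|/4$ whenever $|X|\ge6a$. A rise of $20b$ therefore brings $|X|$ down to at most $\max\{6a,\rho_j+2a-5b\}$. A further rise of $12b$ lowers it by at least $6a$, or to zero. During the return, the set grows and $y$ stays at rest. Consequently,
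$$|y(s_j+2\eta_j)-(\mu_j,a\theta)|\le(\rho_j-5b)_+.$$

We now compare $v$ with $y$. Since $d|y-c|^2\le-4|dy|$, the variation of $y$ is at most $7$. By (14), the Hausdorff distance between $D(t)$ and $C(t,u(t))$ is at most $L(18\eta_j)^\alpha$. Lemma 2.1(i) gives
$$d\big|v-y-(g-g(s_j))\big|^2\le2\big(\eta_j^{1/4}+L(18\eta_j)^\alpha\big)\big(|dk|+|dy|\big).$$
Hence $|v-y|\le\lambda_j$ during the stroke, and
$$|v(s_j+2\eta_j)-(\mu_j,a\theta)|\le(\rho_j-5b)_++\lambda_j.\tag{15}$$

*Step 3: the flight.* On $[s_j+2\eta_j,s_{j-1}]$, we have $\Phi(t,x,y)\le|y|+\mu_j-7b$, as one checks at the two endpoints. The ball $q_{j-1}+4b\mathbb B$ is therefore contained in $C(t,x)$. By Lemma 2.1, the quantity $|v-q_{j-1}-(g-g(s_j+2\eta_j))|$ is nonincreasing on this interval. With (15), this gives
$$|v(t)-q_{j-1}|\le(\rho_j-5b)_++3b\quad\text{on }[s_j+2\eta_j,s_{j-1}].\tag{16}$$
In particular, $\rho_{j-1}\le\max\{\rho_j,3b_j\}$. Since $\rho_j\to0$ and $(b_j)$ is decreasing, we get $\rho_j\le3b_j$ for all $j>j_0$.

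By (16), the velocity is then interior to the set throughout the flight, so $k$ is constant there. By (15),
$$|\bar v(t)-a\theta-(\bar g(t)-\bar g(s_j))|\le2\lambda_j\quad\text{on }[s_j+2\eta_j,s_{j-1}].$$
During the stroke, the same expression is at most $11$. Integrating over $[s_j,s_{j-1}]$ proves (13). □

*Proof of Theorem 3.2* It suffices to treat $d=2$, since one can take the product with $\mathbb R^{d-2}$. Because $\alpha<4/5$, we can choose $\kappa\in\,]0,1/4]$ such that
$$\alpha\,(5/2+4\kappa)\le2-\kappa.\tag{17}$$
Put
$$a_j:=j^{-3/2},\qquad\varepsilon_j:=\frac{\tau_ja_j}4,\qquad\delta_j:=\frac12\sum_{i>j}\tau_ia_i\asymp j^{-5/2-4\kappa},$$
and $\theta_j(x):=\max\{-1,\min\{1,x/\delta_j\}\}$. Then
$$\frac{a_j^2}{b_j}\,|\theta_j(x)-\theta_j(x')|\le2j^{-2+\kappa}\,\delta_j^{-\alpha}\,|x-x'|^\alpha,$$
so (12) follows from (17). We apply Lemma 3.5.

The Gaussian variable $\sum_{i>j}G_i(W)$ has standard deviation of order $j^{-5/2-6\kappa}\asymp j^{-2\kappa}\delta_j$. For large $j_0$, the event
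$$A:=\{W\in\Gamma\}\cap\Big\{\Big|\sum_{i>j}G_i(W)\Big|\le\frac{\delta_j}2\ \text{ for all }j\ge j_0\Big\}$$
therefore has probability at least $3/4$.

Consider any weak solution with $u(0)=(0,\zeta)$, $\zeta>0$, and $v(0)=0$. By continuity, $\bar u(s_j)\ge\delta_j$ for all large $j$. Suppose that $A$ occurs, that $j\ge j_0$, and that this inequality holds for all indices greater than $j$. Summing (13) over those indices gives
$$\bar u(s_j)\ge\zeta+2\delta_j-\frac{\delta_j}2-\frac{\delta_j}2>\delta_j.$$
By downward induction,
$$\mathbb P\big(\bar u(s_{j_0})\ge\delta_{j_0}\big)\ge3/4.\tag{18}$$

For $\zeta=1/l$, let $P_l$ be a cluster point of the laws of the scheme. By Lemma 3.2, it is the law of a weak solution, so it satisfies (18). Choose increasing integers $n_l$ such that the law of the scheme with $n_l$ steps and $\zeta=1/l$ is within $1/l$ of $P_l$. By Lemma 3.2 again, a subsequence of $(P_l)$ converges to the law of a weak solution with $u_0=v_0=0$. The event in (18) is closed, so this solution satisfies (18).

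The functions $\theta_j$ are odd. Changing the signs of $\bar W$, $\bar u$ and $\bar v$ therefore gives another weak solution with the same initial data. For it, $\mathbb P(\bar u(s_{j_0})\le-\delta_{j_0})\ge3/4$. The two laws of $u$ are different. □

The last result shows that, in Theorem 3.1, the solution need not be determined by the noise.

**Theorem 3.3** *(No strong solution) Let $d=2$ and $\sigma>0$. There is a mapping $C$ satisfying Assumption 1 with $\alpha=1$ such that $(\mathcal S)$, with $F=0$ and $u_0=v_0=0$, has no strong solution.*

*Proof* Take $\kappa=1/4$ and
$$\delta_j:=2^{-j^2},\qquad\gamma_j:=j^{-2},\qquad a_j:=\frac{\delta_{j-1}}{2\tau_j},\qquad\varepsilon_j:=\delta_j.$$
Let $\Theta_j(x):=\min\{1,x/\gamma_j,(1-x)/\gamma_j\}$ on $[0,1]$, extended by $\Theta_j(x+1)=-\Theta_j(x)$. Put $\theta_j(x):=\Theta_j(x/\delta_j)$. Since $a_j^2/(b_j\gamma_j\delta_j)\to0$, condition (12) holds with $\alpha=1$. For large $j$, we also have $a_j\le b_j$ and
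$$4\delta_j\le\gamma_{j-1}\delta_{j-1}.\tag{19}$$
Let $C$ and $\Gamma$ be given by Lemma 3.5, with $j_0$ large.

Suppose that there is a strong solution. Then $(u,v)=\Sigma(W)$ for a Borel map $\Sigma$, and the restriction of $\Sigma(W)$ to any interval $[0,t]$ is almost surely a Borel function of $W|_{[0,t]}$. Let
$$A:=\{W\in\Gamma\}\cap\big\{\operatorname{dist}(\bar u(s_j)/\delta_j,\mathbb Z)\ge2\gamma_j\ \text{ for all }j>j_0\big\}.$$
On $\{W\in\Gamma\}$, (13) and (19) show that $\bar u(s_j)$ is within $\gamma_j\delta_j$ of the sum of an $\mathcal F_{s_{j+1}}$-measurable variable and $G_{j+1}(W)$. The latter is a Gaussian independent of $\mathcal F_{s_{j+1}}$, with standard deviation at least $\delta_j$ for large $j$. The probability that $W\in\Gamma$ and the $j$-th condition in $A$ fails is thus at most $K\gamma_j$, with $K$ an absolute constant. Hence $j_0$ can be fixed in advance so that $\mathbb P(A)\ge3/4$.

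For $l>j_0$, define
$$\chi_l(t):=\big(0,\ 2\delta_{l-1}\tau_l^{-2}\min\{(t-s_l)_+,\tau_l\}\big).$$
Then $G_l(\chi_l)=\delta_{l-1}$, $G_j(\chi_l)=0$ for $j\ne l$, and
$$\int_0^T|\dot\chi_l|^2dt=4\delta_{l-1}^2\tau_l^{-3}\to0.$$
By the Cameron–Martin theorem, $W+\chi_l$ and $W$ have equivalent laws. Thus $(u',v'):=\Sigma(W+\chi_l)$ is almost surely a trajectory with input $W+\chi_l$, and it agrees with $(u,v)$ on $[0,s_l]$. By Lemma 2.2, the event $A\cap\{W+\chi_l\in\Gamma\}$ has probability at least $1/2$ for large $l$. We claim that on this event, $z_j:=\bar u'(s_j)-\bar u(s_j)$ satisfies
$$\big|\,|z_j|-\delta_j\big|\le\gamma_j\delta_j\qquad(j_0\le j<l).\tag{20}$$

By (13), $|z_{l-1}-\delta_{l-1}|\le2\delta_l$, so (20) holds for $j=l-1$. Suppose that it holds for some $j>j_0$. The definitions of $A$ and $\Theta_j$ give
$$\theta_j(\bar u'(s_j))=-\theta_j(\bar u(s_j))\in\{-1,1\}.$$
Subtract the two recursions (13) and use $2\tau_ja_j=\delta_{j-1}$. This gives
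$$\big|\,|z_{j-1}|-\delta_{j-1}\big|\le|z_j|+2\delta_j\le4\delta_j\le\gamma_{j-1}\delta_{j-1},$$
which proves (20). In particular,
$$\mathbb P\big(\|\Sigma(W+\chi_l)-\Sigma(W)\|_\infty\ge\delta_{j_0}/2\big)\ge1/2\quad\text{for all large }l.\tag{21}$$

By Lusin's theorem, $\Sigma$ is uniformly continuous on a compact set of Wiener measure at least $9/10$. By Lemma 2.2, for large $l$ this set contains both $W$ and $W+\chi_l$ with probability at least $3/4$. Since $\|\chi_l\|_\infty\to0$, this contradicts (21). □

## 4 Conclusions

A Lipschitz dependence of the constraint on the position does not make the second-order sweeping process uniquely solvable. In finite dimensions, and under the interior-ball condition of Assumption 1, an arbitrarily small Brownian force makes it well posed in law. Among convex sets that are continuous in time, the exact Hölder exponent for this effect is $4/5$ in every dimension $d\ge2$, with the endpoint included. In this class, the solution need not be strong, even when the set is Lipschitz in the position.

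The sets constructed for Theorems 3.2 and 3.3 are continuous, but not Lipschitz, in time. For sets that are Lipschitz in time, Theorem 3.1 applies, but we do not know the optimal exponent, nor whether the solution is always strong. The optimal exponent in dimension one, and extensions to prox-regular sets and to infinite dimensions, are also left open.
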